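# Lipschitz-continuous weighted matroid intersection with nearly linear queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

The auction algorithm for weighted matroid intersection finds a (1 − ε)-approximation with nearly linearly many independence queries, but its output can jump when a weight changes slightly. We give a randomized algorithm that is also Lipschitz continuous. For arbitrary nonnegative weights on n elements, it returns a common independent set of expected weight at least (1 − ε)OPT, using $n(\varepsilon^{-1}\log(2n))^{O(1)}$ queries in expectation. The weighted incidence vector of its output has Lipschitz constant $\varepsilon^{-O(1)}\log(2n)$ in expected $\ell_1$ distance. To our knowledge, the best previous ratio with a Lipschitz guarantee of this kind was 1/8 − ε, even for bipartite matching. The main change to the auction is that an evicted bid is, with small probability, never released from the first matroid.

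## 1 Two stability estimates and the main statement

Let $M_1,M_2$ be matroids on a set $E$ of $n$ elements, given by independence oracles. Suppose that an algorithm returns a common independent set $X(w)$ for each $w\in\mathbb R_{\ge0}^E$. Following Kumabe and Yoshida [4], say that it has Lipschitz constant $L$ if

$$\mathbb E\,\|w\mathbf 1_{X(w)}-w'\mathbf 1_{X(w')}\|_1\le L\|w-w'\|_1\qquad\text{for all }w,w'.$$

Products of vectors are coordinatewise, and the two runs use the same random seed. In particular, deleting $e$ disturbs expected weight at most $Lw(e)$, however heavy the other elements are. No deterministic approximation algorithm has finite $L$: on two parallel elements, it must switch abruptly from one to the other.

In Terao's auction [1], an element evicted from the solution $X$ continues to occupy room in $M_1$, as a member of a history set $Y$, until the phase ends. We ask what is gained if, with probability δ, it stays there for good. In the deferred-acceptance form of the auction, a new bid starts a chain of evictions, and each link now ends the chain with probability at least δ. For every set $Z$ of bids, this gives

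$$\mathbb E\,|X(Z+z)\,\triangle\,X(Z)|\le 4/\delta. \tag{1}$$

The cost is δ times the total weight of the bids. We therefore draw the bids from a nearly optimal fractional solution, which must itself be stable and cheap to compute. A damped scaling iteration with a parameter γ supplies one. After an initial period, the influence $\Gamma_j$ of one element on its $j$th iterate satisfies

$$\Gamma_{j+1}\le(1-\gamma/2)\Gamma_j+O(1). \tag{2}$$

These estimates bound the number of changed elements. A final step prevents light elements from disturbing much heavier ones.

**Theorem 1.** *Let $0<\varepsilon\le1/10$. There is a randomized algorithm that, for every $w\in\mathbb R^E_{\ge0}$, returns a common independent set of expected weight at least $(1-\varepsilon)\mathrm{OPT}$. Its Lipschitz constant is $\varepsilon^{-O(1)}\log(2n)$, and its expected number of independence queries is $n(\varepsilon^{-1}\log(2n))^{O(1)}$.*

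We first prove a version for bounded weights. Write $\operatorname{opt}(S)$ for the maximum weight of a common independent subset of $S$.

**Theorem 2.** *Let $0<\varepsilon\le1/10$, and fix weights in $[1,W]$. There is a randomized algorithm that, given $S\subseteq E$, returns a common independent set $X(S)\subseteq S$ of expected weight at least $(1-\varepsilon)\operatorname{opt}(S)$, such that*

$$\mathbb E\,|X(S)\,\triangle\,X(S-e)|=O\big(W\varepsilon^{-5}\log^2(1/\varepsilon)\log(2n)\big)\qquad(e\in S).$$

*It makes $|S|(W\varepsilon^{-1}\log(2n))^{O(1)}$ queries in expectation, all on subsets of $S$.*

Both runs use the same $n$ and $W$. We count only oracle queries and allow exact real arithmetic and sampling. The hidden exponents are absolute constants, much larger than those in [1].

**Earlier work.** Huang and Kobayashi [2] derived auctions for matroid intersection from Fleiner's stable matching algorithm [3]. Terao [1] obtained a nearly linear independence-query bound for the weighted problem.

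The closest stability results concern matching:

- Kumabe and Yoshida [4] obtain ratio 1/8 − ε with Lipschitz constant $O(1/\varepsilon)$.
- Ratio 1/2 − ε is known for bipartite graphs under a pointwise notion of continuity, with a constant that is polynomial in the graph size and depends on the weights [4, 5].
- Yoshida and Zhang [6] treat unit weights and ratio 1 − ε. They bound the quantity in Theorem 2, called sensitivity [7], by $\Delta^{O(1/\varepsilon)}$ for maximum degree Δ, and by $\sqrt{k}\,(\varepsilon^{-1}\log k)^{O(1/\varepsilon)}$ on $k$ vertices. They also report a flaw in an earlier claim of a bound depending only on ε.

The first and third results allow nonbipartite graphs, which ours do not.

The outline of sampling from a regularized fractional solution and then solving stably on the sample appears in [6]. Damped Sinkhorn scaling is familiar from unbalanced transport [8]. Section 4 adapts the leave-one-out argument of Gärtner and Welzl [9]. Overlapping weight windows were used for matchings by Bernstein et al. [10]. The weight reduction for matroids in [11] has overhead exponential in 1/ε, so we prove the one we need.

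## 2 The auction and the properties we use

### 2.1 Bids, marks, and one round

Let $P_i$ be the independence polytope of $M_i$. By Edmonds' theorem [12], $P=P_1\cap P_2$ is the convex hull of the common independent sets. Logarithms are natural. We prove ratios $1-O(\varepsilon)$, and the theorems follow by rescaling ε. The seed assigns separate random variables to each element in each subroutine call, whether or not the element is present.

For a matroid with a strict preference order, let $G(A)$ be the greedy basis of $A$. It consists of the elements of $A$ not spanned by more preferred elements of $A$. We use three standard facts.

- **(G1)** If $A\subseteq A'$, then $A\cap G(A')\subseteq G(A)$.
- **(G2)** $G(A+z)$ equals $G(A)$, $G(A)+z$, or $G(A)+z-y$ for some $y\in G(A)$.
- **(G3)** For every initial segment $T$ of the order, $G(A)\cap T$ spans $A\cap T$.

A *bid* is a copy of an element. Copies of the same element are parallel in both matroids. Let $Z$ be a finite set of bids with two strict orders, and let $G_i$ be the greedy operator for $M_i$ and the $i$th order. Each bid is *marked* independently with probability δ.

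For a set $R\subseteq Z$ of *released* bids, put

$$Y=G_1(Z\setminus R),\qquad O=R\cup Y,\qquad X=G_2(O).$$

The bids in $O$ are *offered*, and those in $O\setminus X$ are *rejected*. Let $\Phi(R)$ be the set of unmarked rejected bids. The auction starts with $R=\emptyset$, and one round replaces $R$ by $\Phi(R)$. When $R$ no longer changes, the auction returns $X$. Without marks, this is Fleiner's algorithm.

### 2.2 Elementary properties

**(i)** By (G1), the offered set, the rejected set and $\Phi(R)$ grow with $R$. The rounds therefore increase $R$ to the least fixed point $R^*$ of Φ.

**(ii)** By (G2), releasing one more bid creates at most one new offer. One new offer creates at most one new rejection and changes $X$ in at most two bids.

**(iii)** Call $R$ *safe* if $R\subseteq R^*$ and $R\subseteq\Phi(R)$. By (i), adding a member of $\Phi(R)$ to a safe set keeps it safe. Thus, from any safe set, releasing the members of $\Phi(R)\setminus R$ one at a time leads to $R^*$.

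**(iv)** At the end, every released bid is rejected, so $X\subseteq Y$. Hence $X$ is common independent. Every bid in $Y\setminus X$ is marked.

## 3 One bid, followed along its chain

**Lemma 3.** *For any fixed bids and orders, (1) holds. The auction uses $O(\delta^{-1}|Z|\log(2|Z|))$ queries in expectation.*

*Proof.* Let 𝒜 and ℬ be the auctions on $Z$ and $Z+z$. We compare both with an auction 𝒞 on $Z$ in which $z$ is permanently offered. In 𝒞,

$$O(R)=\{z\}\cup R\cup G_1(Z\setminus R),$$

and $\Phi(R)$ consists of the unmarked rejected bids other than $z$. Properties (i)–(iii) still hold.

We have $\Phi_{\mathcal A}(R)\subseteq\Phi_{\mathcal C}(R)$ for every $R$. Thus $R^*_{\mathcal A}$ is safe for 𝒞, and passing to 𝒞 adds the single offer $z$.

Similarly, $O_{\mathcal C}(R-z)=O_{\mathcal B}(R+z)\supseteq O_{\mathcal B}(R)$, so $\Phi_{\mathcal B}(R)-z\subseteq\Phi_{\mathcal C}(R-z)$. Induction over the rounds shows that $R^*_{\mathcal B}-z$ is safe for 𝒞. By (ii), passing to 𝒞 adds at most one offer. It adds none if $z\in R^*_{\mathcal B}$.

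From either starting point, (ii) and (iii) show that 𝒞 finishes by a single chain. An offer rejects at most one new bid. If that bid is unmarked and differs from $z$, it is released, which creates at most one further offer. Otherwise the chain ends.

Reveal a mark only when its bid is first rejected. Each mark read along the chain is then independent of everything seen before, including the completed run of 𝒜 or ℬ. The chain has at most 1/δ offers in expectation, so it changes $X$ in at most 2/δ bids in expectation. Adding the two comparisons proves (1).

By (ii), a round has at most as many new rejections as the previous round had releases. Each is released with probability $1-\delta$, so round $k$ has at most $(1-\delta)^k|Z|$ releases in expectation. The expected number of rounds is therefore $O(\delta^{-1}\log(2|Z|))$, and each uses at most $2|Z|$ queries. ∎

## 4 The value bound from leaving out one bid

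Fix positive weights and $x\in[0,1]^E$. Loops are allowed in this section. Set

$$m=\varepsilon^{-1}\log(1/\varepsilon),\qquad \delta=\varepsilon/m.$$

For each $e$, take a Poisson process on $[0,1]\times[\varepsilon,1]$ with intensity $da\,ds/(\varepsilon s)$. Each point $(a,s)$ with $a\le x_e$ is a bid on $e$, with price and utility

$$\pi=s\,w(e),\qquad \kappa=(1-s)w(e).$$

Thus $e$ has $mx_e$ bids in expectation. The first order prefers larger κ, and the second prefers larger π. Ties have probability zero. Let $\operatorname{Round}(x)$ be the set of elements whose bids the auction returns.

**Lemma 4.** *For every $y\in P$ with $y\le x$,*

$$\mathbb E\,w(\operatorname{Round}(x))\ge\langle w,y\rangle-4\varepsilon\langle w,x\rangle .$$

*Moreover, $\mathbb E|\operatorname{Round}(x)\triangle\operatorname{Round}(x')|\le(4m/\delta)\|x-x'\|_1$.*

*Proof.* The bid sets for $x$ and $x'$ differ in $m\|x-x'\|_1$ bids in expectation. The second claim therefore follows from (1), applied one bid at a time.

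For the first claim, define effective utilities and prices from the final state:

$$q(e)=\sup\{\theta\ge0:e\in\operatorname{span}_1(Y_{\kappa\ge\theta})\},\qquad p(e)=\sup\{\theta\ge0:e\in\operatorname{span}_2(X_{\pi\ge\theta})\},$$

with $\sup\emptyset=0$. Integrating the rank inequalities for $y$ over θ gives

$$\sum_{e:\,y_e>0}y_e\big(p(e)+q(e)\big)\le\pi(X)+\kappa(Y)\le w(X)+\kappa(Z_{\rm mk}), \tag{3}$$

where $Z_{\rm mk}$ is the set of marked bids.

A bid $z$ on $e$ *blocks* a final state if $\kappa(z)>q(e)$ and $\pi(z)>p(e)$. Call $z\in Z$ *critical* if it blocks the final state on $Z-z$. In the final state on $Z$, put $X'=G_2(O\setminus X)$. We claim that every critical bid lies in $X\cup X'\cup Z_{\rm mk}$.

Let $z$ be critical, unmarked and outside $X$. If $z$ was never offered, the runs on $Z$ and $Z-z$ coincide. Then (G3) gives $q(e)\ge\kappa(z)$, a contradiction.

So $z$ was released. As in the proof of Lemma 3, the final sets $O$ and $X$ are then those of the auction on $Z-z$ with $z$ permanently offered. Follow the chain leading to that auction from the final state on $Z-z$. Since $z$ blocks that state, it enters $X$ when offered. It is later displaced by some offer $z'$, and this ends the chain. Hence $z'\in X$ and $z\in G_2(O-z')$. Since $z\in O\setminus X\subseteq O-z'$, (G1) gives $z\in X'$. This proves the claim.

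The set $X$ has maximum price among the $M_2$-independent subsets of $O$. The critical bids therefore have total price at most $2\pi(X)+\pi(Z_{\rm mk})$.

The Mecke equation [13, Theorem 4.1] states that a Poisson process $Z$ of intensity μ satisfies $\mathbb E\sum_{z\in Z}h(z,Z-z)=\int\mathbb E\,h(z,Z)\,d\mu(z)$ for nonnegative measurable $h$. So the expected total price of the critical bids equals

$$\sum_e x_e\int_\varepsilon^1 s\,w(e)\Pr\big[p(e)<s\,w(e)<w(e)-q(e)\big]\frac{ds}{\varepsilon s}
\;\ge\;\frac1\varepsilon\sum_e x_e\,\mathbb E\big((1-\varepsilon)w(e)-p(e)-q(e)\big)_+ .$$

Replace $x$ by $y$ on the right and use (3). This gives

$$(1-\varepsilon)\langle w,y\rangle\le(1+2\varepsilon)\,\mathbb E\,w(X)+\mathbb E\,w(Z_{\rm mk}).$$

The last term equals $\delta m\langle w,x\rangle=\varepsilon\langle w,x\rangle$, and the lemma follows. ∎

## 5 Bid rates from a damped scaling iteration

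Let the weights lie in $[1,W]$. Discard loops, and assume that $S$ remains nonempty. Set

$$\tau=\frac{\varepsilon}{\log(2n)},\qquad K_e=\exp\frac{w(e)}\tau,\qquad \bar K=\exp\frac W\tau,\qquad \gamma=\frac{\varepsilon}{\log(2n\bar K)}.$$

Then $1/\gamma=O(W\varepsilon^{-2}\log(2n))$, $\gamma\le1/50$ and $2n\bar K\le\exp(1/\gamma)$.

### 5.1 Spanning times and one step

Given positive rates $u\in\mathbb R^S$, let $e$ arrive at time $\xi_e/u_e$, where the $\xi_e$ are independent unit exponentials. Let $t_e$ be the minimum of 1 and the first time at which the arrivals span $e$ in $M_i$. Define

$$\mu_i(u)_e=\mathbb E\,t_e,\qquad V_i(u)_e=\mathbb E\,t_e^{1-\gamma}.$$

Appendix A verifies the following properties, in which we omit the index $i$.

**(a)** For fixed ξ, the map $u\mapsto t^{1-\gamma}$ is order-reversing, and it is $(1-\gamma)$-Lipschitz in the metric $\|\log u-\log u'\|_\infty$. The same holds for $V$.

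**(b)** $V$ is continuously differentiable, and $\sum_e u_e|\partial_fV_e|\le(1-\gamma)V_f$ for every $f$.

**(c)** The vector $y=u\mu$ lies in $P_i$. If $u\le\bar K$, then $1/(2n\bar K)\le\mu\le V\le\exp(\varepsilon)\mu$. For every $M_i$-independent $I\subseteq S$,

$$\sum_{e\in I}\log(1/\mu_e)\le\sum_{e\in S}y_e\big(1+\log(1/\mu_e)\big).$$

**(d)** One sample of $t$ costs $O(|S|\log(2n))$ queries. For $0<\eta\le1$, the average of $N$ samples of $t_e^{1-\gamma}$ is within a factor $\exp(\pm\eta)$ of $V_e$, except with probability $2\exp(-\Omega(N\eta^2))$.

Put $J=10\lceil\gamma^{-2}\rceil$, $\eta=\gamma^2/16$ and $N=\lceil c\gamma^{-5}\rceil$, for a large constant $c$. Start with $v^0=\mathbf 1$. Step $j$ uses $M_1$ if $j$ is odd and $M_2$ otherwise. It sets

$$u^j=Kv^{j-1},\qquad v^j=\text{the average of $N$ fresh samples of }t^{1-\gamma}\text{ at rates }u^j.$$

After $J$ steps, return

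$$x(S)=\min\{\mathbf 1,\ \exp(-2\varepsilon)Kv^{J-1}v^J\},$$

extended by zero outside $S$. This takes $O(\gamma^{-7}|S|\log(2n))$ queries.

**Lemma 5.** *With probability at least $1-\varepsilon$, we have $x(S)\in P$ and $\langle w,x(S)\rangle\ge(1-O(\varepsilon))\operatorname{opt}(S)$. For every $g\in S$,*

$$\mathbb E\,\|x(S)-x(S-g)\|_1=O(1/\gamma).$$

The next two subsections prove the lemma.

### 5.2 Convergence and value

Let $\bar v^j=V(u^j)$, in the matroid of step $j$. Call the step *accurate* if $\|\log v^j-\log\bar v^j\|_\infty\le\eta$. By (d), all steps are accurate except with probability at most $\exp(-10/\gamma)\le\varepsilon$.

Put $r_j=\|\log\bar v^j-\log v^{j-2}\|_\infty$. By (c), $r_2\le1/\gamma$. If the first $j\ge2$ steps are accurate, (a) gives

$$r_{j+1}\le(1-\gamma)\|\log v^j-\log v^{j-2}\|_\infty+\eta\le(1-\gamma)r_j+2\eta .$$

Consequently,

$$r_{j+1}\le\gamma/4\qquad\text{if }j\ge\gamma^{-2}\text{ and the first $j$ steps are accurate.} \tag{4}$$

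Suppose that all steps are accurate. Write $x=x(S)$, $\mu^1=\mu_1(Kv^J)$ and $\mu^2=\mu_2(Kv^{J-1})$, and let $y^1,y^2$ be the corresponding vectors from (c). By (c) and (4), every coordinate of $v^{J-1}/\mu^1$ and $v^J/\mu^2$ lies between $\exp(-\gamma/4)$ and $\exp(\varepsilon+\gamma/4)$. The truncation at 1 is therefore inactive, and

$$x\le y^i\le\exp(3\varepsilon)x,\qquad\Big|\log\frac1{\mu^1_e\mu^2_e}-\frac{w(e)}\tau-\log\frac1{x_e}\Big|\le1 .$$

In particular, $x\in P$. Add the two inequalities in (c) for an optimal common independent set $I$:

$$\frac{\operatorname{opt}(S)}\tau-|I|\le\exp(3\varepsilon)\sum_{e\in S}x_e\Big(3+\frac{w(e)}\tau+\log\frac1{x_e}\Big).$$

Here $x_e\log(1/x_e)\le x_e\log n+1/n$, and each of $|I|$, $\|x\|_1$ and 1 is at most $\operatorname{opt}(S)$. Multiplying by τ proves the value bound.

### 5.3 The influence of one element

Allow $g$ to have two multipliers in $(0,\bar K]$ in place of $K_g$, one for odd steps and one for even steps. The failure probability and (4) are unaffected.

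First let both multipliers be $1/(nJN)$. With probability at least $1-1/n$, the element $g$ never arrives before time 1 in any sample. All other coordinates then agree with the run on $S-g$. So the expected $\ell_1$ distance between the outputs is at most 2.

Now raise the two multipliers to $K_g$, one after the other. It suffices to show that each move changes the coordinates other than $g$ by a total of $O(1/\gamma)$ in expectation.

Let $s$ be the logarithm of the moving multiplier, and let dots denote derivatives in $s$. The parameter ranges over an interval of length at most $\log(\bar KnJN)=O(1/\gamma)$. For a fixed seed, induction using (a) gives two facts:

- For each $j$, all coordinates of $u^j$ move in one direction, and all coordinates of $v^j$ move in the opposite direction. These directions do not depend on the seed.
- Each $\log v^j_e$ is $(1/\gamma)$-Lipschitz in $s$.

Define

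$$a_j(s)=\sum_{e\ne g}u^j_e|\dot v^j_e|,\qquad\Gamma_j=\mathbb E\int a_j(s)\,ds .$$

We always have $a_j\le n\bar K/\gamma\le\exp(2/\gamma)$.

Condition on the randomness of the first $j$ steps, and write $u=u^{j+1}$ and $V=\bar v^{j+1}$. The next samples are fresh and monotone in $s$, so $\mathbb E|\dot v_e^{j+1}|=|\dot V_e|$ for almost every $s$. Property (b) gives

$$\sum_eu_e|\dot V_e|\le(1-\gamma)\sum_fV_f|\dot u_f|.$$

Separate the terms for $g$. Since $\dot u_g$ and $\dot V_g$ have opposite signs,

$$\mathbb E\,a_{j+1}\le(1-\gamma)\sum_{f\ne g}K_fV_f|\dot v^j_f|\ \pm\ \frac{d}{ds}(u_gV_g), \tag{5}$$

where the sign does not depend on $s$. By (c), $0\le u_gV_g\le2$. Thus the last term integrates to at most 2, however far the multiplier moves.

Let $j\ge\gamma^{-2}$. If the first $j$ steps are accurate at $s$, then (4) gives $K_fV_f\le\exp(\gamma/4)u^j_f$. The first term of (5) is then at most $(1-\gamma/2)a_j$. Otherwise it is at most $\exp(2/\gamma)$, and for each $s$ this case has probability at most $\exp(-10/\gamma)$.

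Taking expectations and integrating proves (2). By the choice of $J$, both $\Gamma_{J-1}$ and $\Gamma_J$ are $O(1/\gamma)$.

Finally, if all steps are accurate at $s$, then $v^J\le2v^{J-2}$, so

$$\sum_{e\ne g}|\dot x_e|\le a_J+2a_{J-1}.$$

Otherwise this sum is at most $2\exp(2/\gamma)$. Taking expectations and integrating once more proves Lemma 5. ∎

*Proof of Theorem 2.* Return $\operatorname{Round}(x(S))$, using independent randomness for the rounding. Lemmas 4 and 5, with $y=x$, give the ratio. The sensitivity is $O(m/(\delta\gamma))$, which is the stated bound. Given $x$, the number of bids is Poisson with mean at most $m|S|$, so Lemma 3 bounds the remaining queries. ∎

## 6 One summation over weight scales

### 6.1 Two sweeps

Fix positive weights and an input set $S$ without loops, and write $\mathrm{OPT}=\operatorname{opt}(S)$. Set $\rho=1+8/\delta$ and

$$S_j=\{e\in S:\rho^j\le w(e)<\rho^{j+1}\},\qquad T_j=S_{j-1}\cup S_j\cup S_{j+1}.$$

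The algorithm makes two sweeps, skipping empty sets.

1. Apply Theorem 2 to each $T_j$, with weights divided by $\rho^{j-1}$ and $W=\rho^3$. Call the result $U_j$, and put $U=\bigcup_jU_j$.
2. Start with $C=\emptyset$ and take $j$ in decreasing order. In $M_1/C$ and $M_2/C$, apply Round to the indicator of $U\cap(S_j\cup S_{j-1})$, obtaining $X_j$. Add $C_j=X_j\cap S_j$ to $C$.

The output is the common independent set $C$. Each element takes part in at most five calls, so the query bound of Theorem 1 holds.

### 6.2 Changes decay toward lighter scales

Let primes refer to the run on $S-e$. Only three windows change, and their elements have weight at most $\rho^3w(e)$. Theorem 2 gives

$$\mathbb E\,w(U\triangle U')\le\varepsilon^{-O(1)}\log(2n)\,w(e).$$

Condition on $U$ and $U'$. Put $b_j=|(U\triangle U')\cap S_j|$ and $d_j=\mathbb E|C_j\triangle C'_j|$. Contracting $C$ is equivalent to adding one bid for each of its elements at the top of both orders. Since (1) holds for arbitrary orders,

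$$d_j\le\frac4\delta\Big(m(b_j+b_{j-1})+\sum_{k>j}d_k\Big).$$

Multiply by $\rho^j$ and sum. By the choice of ρ,

$$\sum_j\rho^jd_j\le\frac{4m(1+\rho)}\delta\sum_j\rho^jb_j+\frac12\sum_j\rho^jd_j .$$

These sums are finite. Rearranging and averaging over $U,U'$ gives

$$\mathbb E\,w(C\triangle C')\le L_0\,w(e),\qquad L_0=\varepsilon^{-O(1)}\log(2n). \tag{6}$$

### 6.3 The loss in each sweep

Let $\nu(A)$ be the maximum size of a common independent subset of $A$. The next lemma bounds how much a comparison between two sets can be altered by elements at distant scales. It is proved in Appendix B.

**Lemma 6.** *Let $A,B,D,D_-,D_+\subseteq E$. Suppose that the weights in $D_-$ are at most $a$, and those in $A\cup B$ are at most $b$. With $\bar D=D\cup D_-\cup D_+$,*

$$\operatorname{opt}(A\cup\bar D)-\operatorname{opt}(B\cup\bar D)\le\operatorname{opt}(A\cup D)-\operatorname{opt}(B\cup D)+2a\big(\nu(A)+\nu(B)\big)+2b\,\nu(D_+).$$

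Put $\nu_\theta=\nu(\{e\in S:w(e)\ge\theta\})$. The common independent set built greedily by decreasing weight has at least $\nu_\theta/2$ elements of weight at least θ. Hence $\int_0^\infty\nu_\theta\,d\theta\le2\,\mathrm{OPT}$. We also have

$$\rho^j\nu_{\rho^j}\le2\int_{\rho^j/2}^{\rho^j}\nu_\theta\,d\theta,\qquad\operatorname{opt}(S_j)\le\rho^j\nu_{\rho^j}+\int_{\rho^j}^{\rho^{j+1}}\nu_\theta\,d\theta .$$

Therefore

$$\sum_j\rho^j\nu_{\rho^j}\le4\,\mathrm{OPT},\qquad w(U)\le\sum_j\operatorname{opt}(T_j)\le18\,\mathrm{OPT}. \tag{7}$$

**First sweep.** Pass from $S$ to $U$ by removing $A=S_j\setminus U$ for one $j$ at a time. Apply Lemma 6 with $B=\emptyset$. Take $D$ to be the other remaining elements of $T_j$, and take $D_-$ and $D_+$ to be the remaining elements below and above that window. Since $U_j\subseteq D$, the optimum falls by at most

$$\operatorname{opt}(T_j)-w(U_j)+2\rho^{j-1}\nu_{\rho^j}+2\rho^{j+1}\nu_{\rho^{j+2}} .$$

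Theorem 2, (7) and $\rho\ge1/\varepsilon$ give $\mathbb E\operatorname{opt}(U)\ge(1-O(\varepsilon))\mathrm{OPT}$.

**Second sweep.** Write $\operatorname{opt}_C$ for the optimum after contracting $C$ in both matroids. Just before step $j$, consider

$$\Psi=w(C)+\operatorname{opt}_C\Big(U\cap\bigcup_{k\le j}S_k\Big).$$

This quantity starts at $\operatorname{opt}(U)$ and ends at the weight of the output. Let $A$ be the part in $S_j$ of a set attaining the displayed optimum, and put

$$B=C_j,\qquad D=U\cap S_{j-1},\qquad D_-=U\cap\bigcup_{k\le j-2}S_k,\qquad D_+=\emptyset .$$

Apply Lemma 6 in the contracted matroids, temporarily giving every element of $A\cup B$ the same weight $b>w(\bar D)$. This forces all of $A$, or all of $B$, into each of the four optima. The terms involving $b$ cancel, leaving

$$\operatorname{opt}_{C\cup A}(\bar D)-\operatorname{opt}_{C\cup B}(\bar D)\le\operatorname{opt}_{C\cup A}(D)-\operatorname{opt}_{C\cup B}(D)+4\rho^{j-1}\nu_{\rho^j}.$$

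Add $w(A)-w(B)$, in the original weights, to both sides. It follows that step $j$ decreases Ψ by at most

$$\operatorname{opt}_C\big(U\cap(S_j\cup S_{j-1})\big)-w(X_j)+4\rho^{j-1}\nu_{\rho^j}.$$

Apply Lemma 4 with $y$ the indicator of a set attaining this last optimum. The first two terms then have conditional expectation at most $4\varepsilon\,w(U\cap(S_j\cup S_{j-1}))$ together. By (7), the total expected loss is $O(\varepsilon)\mathrm{OPT}$.

### 6.4 From deletions to changes of weight

*Proof of Theorem 1.* Put $\beta=1+\varepsilon$, and choose θ uniformly from $[0,1)$ as part of the seed. Discard loops and elements of weight zero. Round every other weight down to the grid $\{\beta^{k+\theta}:k\in\mathbb Z\}$, and run the two sweeps. Rounding loses at most a factor β, so only continuity remains to be proved.

By the triangle inequality, it suffices to lower a single weight from $s=w(e)$ to $s'\ge0$. If the rounded weights agree, so do the outputs, and the distance is at most $s-s'$. They disagree with probability at most

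$$\min\Big\{1,\frac{\log(s/s')}{\log\beta}\Big\}=O\Big(\frac{s-s'}{\varepsilon s}\Big).$$

For such a θ, compare both runs with the run without $e$. By (6), the conditional expected distance is $O(L_0s)$. The Lipschitz constant is therefore $O(L_0/\varepsilon)$. ∎

## A Properties of spanning times

**Property (a).** Increasing rates makes every arrival earlier. Multiplying all rates by $c\ge1$ decreases each $t_e$ by a factor of at most $c$. These two facts give the claim for one sample, and they pass to averages and expectations. In particular,

$$V(cu)\ge c^{-(1-\gamma)}V(u)\qquad(c\ge1). \tag{8}$$

**Property (b).** Let $h(u)$ be the expected rank of the set of arrivals by time 1. Each $e$ belongs to this set independently with probability $1-\exp(-u_e)$. So $\partial_eh(u)$ is the probability that the set does not span $e$. Hence

$$V_e(u)=(1-\gamma)\int_0^1\lambda^{-\gamma}\,(\partial_eh)(\lambda u)\,d\lambda,$$

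and the Jacobian of $V$ is continuous and symmetric. Its entries are nonpositive by (a). Differentiating (8) at $c=1$ gives $\sum_fu_f|\partial_fV_e|\le(1-\gamma)V_e$. Symmetry turns this into (b).

**Property (c).** Let $B$ be the greedy basis of the arrivals by time 1, taken in order of arrival. Element $e$ enters $B$ at time λ with density $u_e\Pr[t_e>\lambda]$. Thus $\Pr[e\in B]=u_e\mu_e$, and $y\in P_i$.

No element is spanned before the first arrival, so $\mu_e\ge1/(1+\|u\|_1)\ge1/(2n\bar K)$. Since $t_e\le1$, Jensen's inequality gives $\mu_e\le V_e\le\mu_e^{1-\gamma}\le\exp(\varepsilon)\mu_e$.

For each $\lambda<1$, independence of $I$ gives $|\{e\in I:t_e\le\lambda\}|\le|\{e\in B:t_e\le\lambda\}|$. Integrate against $d\lambda/\lambda$ and take expectations:

$$\sum_{e\in I}\mathbb E\log\frac1{t_e}\le\sum_eu_e\int_0^1\log\frac1\lambda\,\Pr[t_e>\lambda]\,d\lambda=\sum_eu_e\,\mathbb E\Big[t_e\Big(1+\log\frac1{t_e}\Big)\Big].$$

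The function $\log(1/t)$ is convex, and $t(1+\log(1/t))$ is concave. Jensen's inequality on both sides completes (c).

**Property (d).** Compute $B$ greedily. For each $e\notin B$, use binary search to find the shortest prefix of $B$ that spans $e$, if there is one. This determines $t$.

For concentration, view the arrival times as the first points of independent Poisson processes. Disjoint time intervals are independent, so $\Pr[t_e>k\lambda]\le\Pr[t_e>\lambda]^k$ for positive integers $k$. Take $\lambda=(2V_e)^{1/(1-\gamma)}$. Markov's inequality then gives

$$\Pr[t_e^{1-\gamma}>2kV_e]\le2^{-k}.$$

Thus $t_e^{1-\gamma}/V_e$ is subexponential with an absolute constant. Bernstein's inequality for independent subexponential variables [14, Theorem 2.8.1] gives the bound in (d).

## B Exchanging parts of two price systems

We prove Lemma 6. For $p\in\mathbb R^E$, let $F_i(p)$ be the maximum of $p(I)$ over $M_i$-independent sets $I$. The weight-splitting theorem [12, 15] says that

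$$\operatorname{opt}(T)=\min\{F_1(p_1)+F_2(p_2):p_1,p_2\ge0,\ p_1+p_2\ge w\text{ on }T\}.$$

Take optimal pairs $(p_1,p_2)$ for $B\cup\bar D$ and $(p_1^*,p_2^*)$ for $A\cup D$. Put $\Delta_i=p^*_i-p_i$, and define

$$\psi(t)=\operatorname{sign}(t)\min\{(|t|-a)_+,\,b\},\qquad\tilde p_i=p_i+\psi(\Delta_i),\qquad\tilde p^*_i=p^*_i-\psi(\Delta_i).$$

**The total cost does not increase.** Omit the index $i$, and write $d=\psi(\Delta)$ and $d'=\Delta-d$. We claim that, for every $p\in\mathbb R^E$,

$$F(p+d)+F(p+d')\le F(p)+F(p+d+d'). \tag{9}$$

This is an uncrossing inequality of the kind familiar from discrete convex analysis. We check it by exchanges. Both $d$ and $d'$ are obtained from Δ by nondecreasing functions that vanish at zero.

For generic $p$, let $I(p)$ be the greedy maximizer, and move from $p$ to $p+d'$. The greedy set can change in only three ways, one event at a time:

- An element $e$ overtakes $f$ and replaces it. Then $d'_e>d'_f$, so $d_e\ge d_f$.
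- An element $e$ becomes positive and enters. Then $d'_e>0$, so $d_e\ge0$.
- An element $e$ becomes negative and leaves. Then $d'_e<0$, so $d_e\le0$.

Hence $d(I(p+d'))\ge d(I(p))$ for almost every $p$. Since $F(p+d)-F(p)=\int_0^1d(I(p+sd))\,ds$, inequality (9) holds almost everywhere, and thus everywhere by continuity. In particular,

$$F_i(\tilde p_i)+F_i(\tilde p^*_i)\le F_i(p_i)+F_i(p^*_i).$$

**The new pairs nearly cover the weights.** There are four cases.

- On $D$, both old pairs have sum at least $w$. The function ψ is odd, nondecreasing and 1-Lipschitz, so $\psi(\Delta_1)+\psi(\Delta_2)$ lies between 0 and $\Delta_1+\Delta_2$. Both new sums lie between the old sums, and are therefore at least $w$.
- On $D_-$, we have $\tilde p_i\ge\min\{p_i,a\}$, so $\tilde p_1+\tilde p_2\ge w$.
- On $D_+$, we have $\tilde p_i\ge p_i-b$, so $\tilde p_1+\tilde p_2\ge w-2b$.
- On $A$, we have $\tilde p_i\ge\min\{p_i^*,b\}-a$, so $\tilde p_1+\tilde p_2\ge w-2a$. Symmetrically, $\tilde p^*_1+\tilde p^*_2\ge w-2a$ on $B$.

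Summing over optimal common independent sets gives

$$\operatorname{opt}(A\cup\bar D)\le\sum_iF_i(\tilde p_i)+2a\,\nu(A)+2b\,\nu(D_+),$$

$$\operatorname{opt}(B\cup D)\le\sum_iF_i(\tilde p^*_i)+2a\,\nu(B).$$

Adding these inequalities and using the cost bound proves the lemma. ∎
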